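\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\C}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Learning and Testing Functions with a Forbidden Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every class of Boolean functions that is closed under substituting constants and literals for variables either contains all Boolean functions or is PAC-learnable in polynomial time with membership queries under every product distribution. Specifically, if even one function of $m$ variables cannot be obtained from $f:\zo^n\to\zo$ by such a substitution, then $f$ can be learned to error $\eps$ in time $(n/\eps)^{O(m^42^m)}$ with nonadaptive queries. The exponent is optimal up to a factor polynomial in $m$. No representation of $f$ is assumed, and the number of functions that satisfy the assumption can be doubly exponential in $n$.

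As a consequence, every property of Boolean functions closed under these substitutions is testable, even tolerantly, with $\poly(n/\eps)$ queries. The results extend to finite ranges. Submodular functions with range $\{0,\dots,k\}$, which Raskhodnikova and Yaroslavtsev (SODA '13) learned and tested through a DNF representation, are one instance. For fixed $k$, our theorem gives polynomial bounds for such functions on products of arbitrary finite lattices.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask which local constraints on a function with a finite range make it easy to learn and to test. The motivating example is {\em submodularity}, the requirement that
\begin{equation}\label{eq:submodular}
f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)\qquad\text{for all }x,y .
\end{equation}
Raskhodnikova and Yaroslavtsev~\cite{RY13} showed that a submodular function $f:\zo^n\to\{0,\dots,k\}$ is a pseudo-Boolean $2k$-DNF. Equivalently, each threshold function $\mathbf 1[f\ge c]$ is an ordinary $2k$-DNF. From this representation and a switching lemma they derived a learner and a tester whose query complexity is polynomial in $n$.

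Their representation has a purely local consequence: no substitution of constants and literals turns $\mathbf 1[f\ge c]$ into the AND of $2k+1$ variables. We show that this prohibition alone is enough for learning in polynomial time, and that it remains enough when AND is replaced by any other function.

\paragraph{Forbidden projections.}
Throughout, $\Sigma$ is an alphabet of finite size $q\ge2$, and logarithms are base 2. The main case is $\Sigma=\zo$.

\begin{definition}[Projection]\label{def:projection}
A map $\beta:\zo^m\to\Sigma^n$ is a {\em substitution} if each coordinate of $\beta(y)$ depends on at most one bit of $y$. For a function $f$ on $\Sigma^n$, the function $f\circ\beta$ is a {\em projection} of $f$. Given a function $P$ on $\zo^m$, we say that $f$ is {\em $P$-free} if $P$ is not a projection of $f$. A class of functions on the cubes $\zo^n$, $n\ge1$, is {\em projection-closed} if it contains all projections of its members.
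\end{definition}

For $\Sigma=\zo$, a substitution replaces each variable by $0$, $1$, $y_j$ or $\bar y_j$. This is the standard notion of projection from circuit complexity~\cite{SV85}.

Many familiar classes have a forbidden projection. DNFs of width $d$ and polynomials of degree $d$ over a field avoid the AND of $d+1$ variables. Polynomial threshold functions of degree $d$ avoid the parity of $d+1$ variables. Each of these classes has only $2^{\poly(n)}$ members, but this is not typical. If $P$ depends on $m\ge 3$ variables, then there are $2^{2^{\Omega(n)}}$ $P$-free functions (Proposition~\ref{prop:lower}). Thus, $P$-free functions have no concise exact representation of any kind.

\paragraph{Learning.}
We use the following version of Valiant's model~\cite{Val84}. Let $\dist_\mu(f,h)=\Pr_{x\sim\mu}[f(x)\ne h(x)]$.

\begin{definition}[Learning under product distributions]
A learner for a class $\C$ gets parameters $\eps,\delta\in(0,1/2)$, membership queries to a function $f\in\C$ on $\Sigma^n$, and unlabeled samples from an unknown product distribution $\mu$ on $\Sigma^n$. With probability at least $1-\delta$, it must output a circuit $h$ with $\dist_\mu(f,h)\le\eps$. The learner is {\em nonadaptive} if its queries do not depend on the answers to earlier queries.
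\end{definition}

\begin{theorem}[Learning $P$-free functions]\label{thm:main}
There is a nonadaptive algorithm that, given $P:\zo^m\to\zo$, learns the class of $P$-free functions $f:\Sigma^n\to\zo$ under product distributions in time
$$(nq/\eps)^{O(m^42^m)}\cdot\log^2(1/\delta).$$
\end{theorem}

The theorem is also a structural result. If a sequence of Boolean functions cannot be approximated by circuits of polynomial size, then every Boolean function is a projection of some member of the sequence. For classes, we obtain a dichotomy.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $R$ be a finite set and let $\C$ be a projection-closed class of functions with values in $R$. Exactly one of the following holds.
\begin{enumerate}
\item For some distinct $c,c'\in R$, the class contains all functions with values in $\{c,c'\}$. In this case, learning $\C$ under the uniform distribution with $\eps=1/4$ and $\delta=1/3$ requires $\Omega(2^n)$ queries.
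\item The class is learnable under product distributions in time polynomial in $n$, $1/\eps$ and $\log(1/\delta)$.
\end{enumerate}
In particular, for $R=\zo$ the only class of the first kind is the class of all functions.
\end{theorem}

There is little room to strengthen these statements. For every $P$ that depends on all its $m\ge3$ variables, the exponent in Theorem~\ref{thm:main} must be at least $2^{m-1}/\log(2m+2)-1$, and learning under arbitrary distributions requires $2^{\Omega(n)}$ queries (Proposition~\ref{prop:lower}). Negated literals cannot be dropped from Definition~\ref{def:projection}: monotone functions are closed under the remaining substitutions, and learning them to constant error requires $2^{\Omega(\sqrt n)}$ queries~\cite{BCOST15}.

The proof of Theorem~\ref{thm:main} has two ingredients. The first is a prediction lemma (Lemma~\ref{lem:predict}). Choose $m$ disjoint blocks of variables. The lemma predicts $f(x)$ from values of $f$ at points where at least one block of $x$ has been overwritten by a sample. It runs in polynomial time and tolerates mistakes in the supplied values. If an $\eta$ fraction of them are wrong, its error is $O_m(\eta)$ plus a term that is polynomially small in the number of samples. Because the dependence on $\eta$ is linear, we can apply the lemma recursively to depth $O(m\log n)$, until almost nothing of $x$ is left.

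Each level of this recursion makes polynomially many calls, so a direct implementation takes quasipolynomial time. The second ingredient is a choice of blocks (Lemma~\ref{lem:schedule}) that makes the calls coincide. We also apply the prediction lemma to blocks that have already been overwritten, in order to replace fragments of two samples by a fragment of one. Every point in the recursion then consists of at most $3m$ fragments. There are only polynomially many such points, and dynamic programming finishes the proof.

We give two applications. The first concerns the example we started with. If $\Sigma$ is a lattice, a function on $\Sigma^n$ is {\em submodular} if it satisfies~(\ref{eq:submodular}) with coordinatewise meet and join. The related notion of an $\ell$-submodular function is recalled in Section~\ref{sec:patterns}.

\begin{corollary}\label{cor:submodular}
Fix $k$. Submodular functions $f:\Sigma^n\to\{0,\dots,k\}$, where $\Sigma$ is any lattice with $q$ elements, are learnable under product distributions in time polynomial in $n$, $q$, $1/\eps$ and $\log(1/\delta)$. The same holds for $\ell$-submodular functions with this range, where $q=\ell+1$.
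\end{corollary}

The second application shows that the learner need not be given $P$. If $f$ has few projections, a random $P$ works.

\begin{corollary}\label{cor:gates}
Fix $d$. Consider the Boolean functions $\Phi(g_1,\dots,g_s)$ on $\zo^n$, where $\Phi$ is arbitrary and each $g_i$ is either a polynomial threshold function of degree at most $d$ or the residue of an integer polynomial of degree at most $d$ modulo a number between $2$ and $M$. Let $\sigma=s\log M$, where $M\ge2$. These functions are learnable under product distributions in time $(n/\eps)^{O(\sigma\log^{d+5}(2\sigma))}\log^2(1/\delta)$.
\end{corollary}

\paragraph{Implications for testing.}
Let $\dist_\mu(g,\C)$ be the distance from $g$ to the nearest member of $\C$ with the same domain. A {\em tester} for $\C$~\cite{GGR98} must distinguish $g\in\C$ from $\dist_\mu(g,\C)\ge\eps$ with probability at least $2/3$, where $\mu$ is uniform. Our learner shows that $\C$ has a small cover. This gives a stronger guarantee than testing, and from random examples alone.

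\begin{corollary}\label{cor:testing}
Let $\C$ be a class of the second kind in Theorem~\ref{thm:dichotomy}, a class from Corollary~\ref{cor:submodular}, or any subclass of these. Let $\mu$ be a known product distribution. Given $\poly(nq/\eps)$ random labeled examples of an arbitrary function $g$, one can, with probability at least $2/3$, estimate $\dist_\mu(g,\C)$ within $\pm\eps$ and find $h\in\C$ with $\dist_\mu(g,h)\le\dist_\mu(g,\C)+\eps$.

In particular, every projection-closed property of Boolean functions is testable with $\poly(n/\eps)$ queries.
\end{corollary}

Like the testing result of~\cite{RY13}, this corollary does not bound the running time. Our polynomial-time guarantee is for the non-agnostic setting.

\subsection{Related work}\label{sec:related}
\paragraph{Learning and testing submodular functions.}
For range $\{0,\dots,k\}$ on the hypercube with the uniform distribution, Feldman, Kothari and Vondr\'ak~\cite{FKV13} improved the running time of~\cite{RY13} to $\poly(n,2^k,1/\eps)$. In that setting both algorithms have a much better dependence on $k$ than Corollary~\ref{cor:submodular}, whose purpose is to cover other domains and distributions. Haris and Palit~\cite{HP26} extended the DNF approach to obtain a tester for {\em monotone} $\ell$-submodular functions with bounded range. Corollary~\ref{cor:testing} does not need monotonicity. For real-valued functions, submodularity is testable with $2^{O(\sqrt n\log n)}$ queries for constant $\eps$~\cite{SV14}, and Palit and Yoshida~\cite{PY26} proved that $2^{\Omega(\sqrt n)}$ queries are necessary.

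\paragraph{Higher-arity VC dimension.}
When the variables of a $P$-free function are divided into $m$ blocks, the resulting $m$-ary relation has bounded $\mathrm{VC}_{m-1}$-dimension. Chernikov, Palac\'{\i}n and Takeuchi~\cite{CPT19} proved a Sauer--Shelah lemma for this notion. Chernikov and Towsner~\cite{CT20,CT25} proved a packing lemma and used it to characterize learning from slices, a model due to Kobayashi, Kuriyama and Takeuchi; see also Coregliano and Malliaris~\cite{CM25}. The principle behind Lemma~\ref{lem:predict}, that such a relation is approximately determined by a few slices, comes from this line of work. Those results concern one fixed product decomposition and are not algorithmic. In our setting, even one slice has exponential size.

\paragraph{Learning with membership queries.}
Gopalan, Klivans and Meka~\cite{GKM12} learn any function of $s$ halfspaces under product distributions in time $(ns/\eps)^{O(s)}$. Corollary~\ref{cor:gates} comes close to this bound for every constant degree. Karchmer~\cite{Kar24} predicts a function from its slices using bounds on multiparty communication. For functions of $n^{0.99}$ polynomial threshold functions of degree $d$, among other classes, his algorithm runs in time roughly $2^{n-n/(d+1)}$ and is agnostic. For constant $d$ and $\eps$, Corollary~\ref{cor:gates} gives time $2^{n^{0.99+o(1)}}$ in the non-agnostic setting.

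\paragraph{General results for closed classes.}
Dalmau~\cite{Dal99} classified the learnability of formulas over a fixed set of gates, with hardness based on cryptographic assumptions. Carmosino~et~al.~\cite{CIKK16} derive learners from natural proofs, for circuit classes that can compute a Nisan--Wigderson generator. Both results use closure under composition, which we do not assume. In property testing, Alon and Shapira~\cite{AS08} showed that all hereditary properties of dense graphs are testable, and Bhattacharyya~et~al.~\cite{BFHHL13} did the same for locally characterized affine-invariant properties. Corollary~\ref{cor:testing} is a statement of this type for projection-closed properties. Unlike theirs, our query bound depends on $n$, though only polylogarithmically in the size of the domain.

\section{Finding forbidden projections}\label{sec:patterns}
In this section, we derive Theorem~\ref{thm:dichotomy} and Corollaries~\ref{cor:submodular} and~\ref{cor:gates} from Theorem~\ref{thm:main}. In each case the task is to exhibit a forbidden Boolean projection. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:predict} and~\ref{sec:learning}, and Corollary~\ref{cor:testing} in Appendix~\ref{app:testing}.

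A function on $\{0,1,\dots,\ell\}^n$ is {\em $\ell$-submodular}~\cite{HK12} if it satisfies~(\ref{eq:submodular}) for the following coordinatewise operations. If $a$ and $b$ are distinct and nonzero, then $a\wedge b=a\vee b=0$. Otherwise, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$.

\begin{lemma}\label{lem:submodular}
Let $f:\Sigma^n\to\{0,\dots,k\}$ be submodular with respect to a lattice $\Sigma$, or $\ell$-submodular. Then $\mathbf 1[f\ge c]$ is $\mathrm{AND}_{2k+1}$-free for every $c$.
\end{lemma}
\begin{proof}
Suppose a substitution $\beta$ yields $\mathrm{AND}_{2k+1}$. Let $x$ be the image of the all-ones string, and let $x^1,\dots,x^{2k+1}$ be the images of its neighbors. Then $f(x^j)<f(x)$ for all $j$, and the points $x^j$ differ from $x$ on pairwise disjoint sets of coordinates. We show that no such configuration exists.

By~(\ref{eq:submodular}) and integrality, for each $j$ some $w^j\in\{x\wedge x^j,x\vee x^j\}$ satisfies $f(w^j)\le f(x)-1$. The point $w^j$ agrees with $x$ wherever $x^j$ does.

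Let $\Sigma$ be a lattice. By symmetry, we may assume that $w^1,\dots,w^{k+1}$ are meets. Let $u^j=w^1\wedge\dots\wedge w^j$. The points $u^{j-1}$ and $w^j$ lie below $x$ and differ from it on disjoint sets, so their join is $x$. Hence
$$f(u^j)\le f(u^{j-1})+f(w^j)-f(x)\le f(u^{j-1})-1.$$
It follows that $f(u^{k+1})\le f(x)-(k+1)<0$, a contradiction.

Now let $f$ be $\ell$-submodular. For all $i$ and $j$, the set $\{x_i,w^j_i\}$ contains at most one nonzero value. Moreover, for each $i$ at most one $j$ has $w^j_i\ne x_i$. Thus $x$ and all the $w^j$ lie in a set $\prod_i\{0,a_i\}$ with $a_i\ne0$. On this Boolean lattice $f$ is submodular, and $x,w^1,\dots,w^{2k+1}$ form the configuration that was just excluded.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:submodular}]
Learn $\mathbf 1[f\ge c]$ for each $c\in[k]$ using Theorem~\ref{thm:main} with parameters $\eps/k$ and $\delta/k$. Output the sum of the hypotheses.
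\end{proof}

For the dichotomy we combine two classical results, as in the counting argument of~\cite{CPT19}. A class $H\subseteq R^X$ {\em shatters} $S\subseteq X$ if one can assign two distinct values to each point of $S$ so that every way of choosing one of the two values at each point is the restriction of a member of $H$.

\begin{theorem}[\cite{Nat89}]\label{thm:natarajan}
If $H\subseteq R^X$ shatters no set of more than $d$ points, then $|H|\le(|X|\cdot|R|^2)^d$.
\end{theorem}

\begin{theorem}[\cite{Erd64}]\label{thm:erdos}
Fix $p\ge2$. A subset of $X^p$ that contains no product of $p$ two-element sets has size $O(|X|^{p-2^{1-p}})$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The lower bound in the first case is Claim~\ref{clm:counting} with $S=\zo^n$. It shows that the two cases exclude each other.

Suppose that for all distinct $c,c'\in R$ some function $P_{c,c'}$ with values in $\{c,c'\}$ is missing from $\C$. A missing function stays missing when dummy variables are added. So we may assume that all $P_{c,c'}$ have the same number $p\ge2$ of variables. Let $m$ be a large multiple of $p$, let $N=2^m$ and $r=|R|$, and let $\C_m$ be the set of $m$-variable members of $\C$. Identify $\zo^m$ with $X^p$, where $X=\zo^{m/p}$.

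Suppose $\C_m$ shatters $S$. Some pair $\{c,c'\}$ is assigned to all points of a subset $S'$ of size at least $|S|/r^2$. A product of $p$ two-element subsets of $X$ is the image of an injective substitution. If $S'$ contained such a product, then $P_{c,c'}$ would be a projection of a member of $\C_m$, which is impossible. By Theorem~\ref{thm:erdos}, $|S|=O(N^{1-\gamma})$ for $\gamma=2^{1-p}/p$. By Theorem~\ref{thm:natarajan}, $|\C_m|=2^{o(N)}$.

Fix $m$ with $r|\C_m|<2^N$. Some $P:\zo^m\to\zo$ differs from $\mathbf 1[g=c]$ for all $g\in\C_m$ and $c\in R$. Since $\C$ is projection-closed, $\mathbf 1[f=c]$ is $P$-free for all $f\in\C$ and $c\in R$. The function $P$ depends only on $\C$. To learn $f$, learn these $r$ indicators using Theorem~\ref{thm:main} with parameters $\eps/r$ and $\delta/r$. They determine $f(x)$ whenever all $r$ hypotheses are correct on $x$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gates}]
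A substitution turns a polynomial of degree at most $d$ into a multilinear polynomial in $m$ variables with at most $V=(m+1)^d$ coefficients. So a residue has at most $M^V$ projections on $m$ variables. Threshold functions of such polynomials have VC dimension at most $V$, so by the Sauer--Shelah lemma there are at most $(2^m+1)^V$ of them. Therefore a fixed function $\Phi(g_1,\dots,g_s)$ has at most $2^{\sigma(m+1)^{d+1}}$ projections on $m$ variables.

Take the least $m$ with $2^m\ge\sigma(m+1)^{d+1}+1$. Then $2^m=O(\sigma\log^{d+1}(2\sigma))$, and the target is $P$-free for at least half of all $P:\zo^m\to\zo$. The algorithm of Section~\ref{sec:learning} performs $O(\log(1/\delta))$ independent runs and selects the best hypothesis. Its time bound holds whether or not the target is $P$-free. Draw a new uniformly random $P$ for each run. This reduces the success probability of a run by at most a factor of 2, so $O(\log(1/\delta))$ runs still suffice.
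\end{proof}

\section{Predicting an array from noisy slices}\label{sec:predict}
Fix $P:\zo^m\to\zo$ for the rest of this section and the next one.

\begin{definition}[Grids and boxes]
A {\em grid} of dimension $d\ge0$ is a set $G=[t_1]\times\dots\times[t_d]$ with all $t_i\ge2$. A {\em box} of $G$ is a subset $B=\{a_1,a_1'\}\times\dots\times\{a_d,a_d'\}$ with $a_i<a_i'$. We identify $B$ with $\zo^d$ by mapping $a_i$ to $0$ and $a'_i$ to $1$. An {\em array} is a function $g:G\to\zo$, and its restriction $g|_B$ is viewed as a function on $\zo^d$. A grid of dimension $0$ has one point and one box.
\end{definition}

A grid $G$ has at most $|G|^2$ boxes. For arrays on the same grid, $\dist(g,g')$ is the fraction of points where they differ. The following lemma allows a different corrupted copy of the array for each direction. We need this because the copies will come from different branches of a recursion.

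\begin{lemma}[Prediction lemma]\label{lem:predict}
Let $T\ge2$ be an integer, $t_j=T^{2^{m-j}}$, $G=[t_1]\times\dots\times[t_m]$ and $\Lambda=m2^{(m+1)^2}$. There is a deterministic algorithm $\textsc{Predict}(a;g_1,\dots,g_m)$ that takes a point $a\in G$ and oracles for $m$ arrays on $G$, and has the following properties.
\begin{enumerate}
\item It runs in time $\poly(|G|)$ and reads $g_j$ only at points $b$ with $b_j\ne a_j$.
\item If $F$ is an array with $F|_B\ne P$ for all boxes $B$ of $G$, then for uniformly random $a\in G$,
$$\Pr_a[\textsc{Predict}(a;g_1,\dots,g_m)\ne F(a)]\le\Lambda\Big(\frac1m\sum_{j=1}^m\dist(g_j,F)+\frac1{\sqrt T}\Big).$$
\end{enumerate}
\end{lemma}

We remove one dimension at a time. Knowing a forbidden pattern for each box of a grid, we guess a forbidden pattern for each box of the next slice before reading that slice. In dimension $0$, a forbidden pattern is a forbidden value, which is a prediction.

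\begin{definition}[Tables]
For $0\le d\le m$, let $\cP_d$ be the set of functions on $\zo^d$ obtained from $P$ by fixing its first $m-d$ variables. A {\em table} $Q$ on a grid of dimension $d$ assigns a pattern $Q(B)\in\cP_d$ to each box $B$. An array $g$ {\em violates} $B$ if $g|_B=Q(B)$. Let $\tau(g,Q)$ be the smallest size of a set of points that meets all violated boxes.
\end{definition}

Note that $|\cP_d|\le2^{m-d}$. A box violated by $g$ is either violated by $g'$ or contains a point where the two arrays differ. Hence
\begin{equation}\label{eq:lipschitz}
\tau(g,Q)\le\tau(g',Q)+|\{b:g(b)\ne g'(b)\}|.
\end{equation}

\begin{lemma}[Removing one dimension]\label{lem:reduce}
Let $H$ be a grid of dimension $d<m$, let $t\ge2$, and let $A=2^{m+1}$. Given a table $Q$ and an array $g$ on $[t]\times H$, with slices $g^a=g(a,\cdot)$, Algorithm~\ref{alg:reduce} outputs tables $Q^1,\dots,Q^t$ on $H$ in time $\poly(t|H|2^m)$. It outputs $Q^a$ having read only $g^1,\dots,g^{a-1}$, and
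$$\sum_{a=1}^t\tau(g^a,Q^a)\le A\big(\tau(g,Q)+|H|^2\log t\big).$$
\end{lemma}

\begin{proof}
For a box $B$ of $H$ and $1\le w<r\le t$, consider the pattern $Q(\{w,r\}\times B)$. Let $L_B(w,r)$ and $U_B(w,r)$ be obtained from it by fixing the first variable to $0$ and to $1$, respectively. Both belong to $\cP_d$. Say that $w$ {\em covers} $r$ on $B$ if $g^w|_B=L_B(w,r)$. In that case, $g^r|_B=U_B(w,r)$ would make $g$ violate $\{w,r\}\times B$.

For each $B$, the algorithm keeps a set $W_B$ of indices of slices already read. Let $c_B(r)$ denote the number of current elements of $W_B$ that cover $r$ on $B$. All ties are broken according to a fixed order.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\DontPrintSemicolon
\Input{A table $Q$ and oracle access to an array $g$, both on $[t]\times H$.}
\Output{Tables $Q^1,\dots,Q^t$ on $H$.}
$W_B\leftarrow\emptyset$ for every box $B$ of $H$\;
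\For{$a=1,\dots,t$}{
 \For{every box $B$ of $H$}{
  \eIf{$c_B(a)\ge1$}{
   call $(a,B)$ {\em forced}; choose $w_B\in W_B$ that covers $a$ on $B$\;
   $Q^a(B)\leftarrow U_B(w_B,a)$\;
  }{
   call $(a,B)$ {\em free}\;
   $Q^a(B)\leftarrow$ a pattern $\pi\in\cP_d$ maximizing $\sum_{r>a:\,L_B(a,r)=\pi}2^{-c_B(r)}$\;
  }
 }
 output $Q^a$, then read $g^a$\;
 $M_a\leftarrow$ an inclusion-maximal family of pairwise disjoint boxes $B$ with $g^a|_B=Q^a(B)$\;
 \For{$B\in M_a$}{
  delete $w_B$ from $W_B$ if $(a,B)$ is forced; insert $a$ into $W_B$ if $(a,B)$ is free\;
 }
}
\caption{\textsc{Reduce}$(Q,g)$.\label{alg:reduce}}
\end{algorithm}

The claims about time and the order of reading are immediate, since $M_a$ can be found greedily. Call $(a,B)$ a {\em mistake} if $B\in M_a$. Let $X_B$ and $Y_B$ be the numbers of forced and free mistakes on $B$, respectively. By maximality of $M_a$, the $2^d|M_a|$ points of its boxes meet every box that $g^a$ violates. Therefore
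\begin{equation}\label{eq:mistakes}
\sum_a\tau(g^a,Q^a)\le2^d\sum_B(X_B+Y_B).
\end{equation}

\begin{claim}\label{clm:forced}
$\sum_BX_B\le\tau(g,Q)$.
\end{claim}
\begin{proof}
The sets $\{a\}\times B$, taken over all mistakes $(a,B)$, are pairwise disjoint. Consider a forced mistake $(a,B)$, and let $w$ be the index that it deletes from $W_B$. Then $(w,B)$ was a free mistake. It is paired with no other forced mistake, because $w$ is inserted into $W_B$ only once. We have $g^w|_B=L_B(w,a)$ and $g^a|_B=U_B(w,a)$, so $g$ violates $\{w,a\}\times B$. Thus the forced mistakes give pairwise disjoint violated boxes.
\end{proof}

Free mistakes are bounded by a potential argument in the style of weighted majority~\cite{LW94}. Let $K=2^{m-d}$.

\begin{claim}\label{clm:free}
For every box $B$, we have $Y_B\le1+2K(\ln t+X_B\ln2)$.
\end{claim}
\begin{proof}
Let $\Psi_a=\sum_{r=a}^t2^{-c_B(r)}$, evaluated at the start of round $a$. Then $\Psi_1=t$. If $(a,B)$ is not a mistake, then $\Psi_{a+1}\le\Psi_a$. If it is a forced mistake, each $c_B(r)$ drops by at most 1, so $\Psi_{a+1}\le2\Psi_a$.

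If it is a free mistake, the new element $a$ covers exactly those $r>a$ with $L_B(a,r)=Q^a(B)$. Since $|\cP_d|\le K$, the choice of $Q^a(B)$ ensures that these indices carry at least a $1/K$ fraction of $\sum_{r>a}2^{-c_B(r)}$. Their weights are halved, so $\Psi_{a+1}\le(1-\frac1{2K})\Psi_a$.

Assume $Y_B\ge1$, and let $a$ be the round of the last free mistake on $B$. At the start of this round $c_B(a)=0$. Hence
$$1\le\Psi_a\le t\cdot2^{X_B}e^{-(Y_B-1)/(2K)},$$
and the claim follows by taking logarithms.
\end{proof}

Substituting both claims into~(\ref{eq:mistakes}) and using $2^dK=2^m$, we get
$$\sum_a\tau(g^a,Q^a)\le2^m\Big(\Big(\frac1K+2\ln2\Big)\tau(g,Q)+\Big(\frac1K+2\ln t\Big)|H|^2\Big).$$
Since $K\ge2$ and $t\ge2$, the two coefficients are at most $2$ and $2\log t$, respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
Let $G_j=[t_{j+1}]\times\dots\times[t_m]$. For $1\le j\le m$ we have $|G_j|=t_j/T$. For every prefix $u\in[t_1]\times\dots\times[t_j]$, we define a table $Q_u$ on $G_j$. The table of the empty prefix assigns $P$ to every box. For a prefix $u$ of length $j-1$, the table $Q_{(u,s)}$ is the $s$th output of $\textsc{Reduce}(Q_u,g_j(u,\cdot))$. For $a\in G$, the table $Q_a$ is a single bit, and \textsc{Predict} returns $1-Q_a$.

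Computing $Q_a$ takes $m$ partial runs of \textsc{Reduce}. The $j$th run reads $g_j$ only at points $b$ with $b_j<a_j$. Since $|G|\ge2^m$, this proves the first property.

For the second property, let $\eta_j=\dist(g_j,F)$ and
$$S_j=\frac1{|G|}\sum_{u\text{ of length }j}\tau(F(u,\cdot),Q_u).$$
The assumption on $F$ says that $S_0=0$, and $S_m$ is the probability to be bounded. Fix a prefix $u$ of length $j-1$. Let $\Delta_u$ be the number of points where $g_j(u,\cdot)$ and $F(u,\cdot)$ differ. By~(\ref{eq:lipschitz}), Lemma~\ref{lem:reduce} and~(\ref{eq:lipschitz}) again,
\begin{align*}
\sum_{s=1}^{t_j}\tau(F(u,s,\cdot),Q_{(u,s)})
&\le\Delta_u+\sum_{s=1}^{t_j}\tau(g_j(u,s,\cdot),Q_{(u,s)})\\
&\le\Delta_u+A\,\tau(g_j(u,\cdot),Q_u)+A|G_j|^2\log t_j\\
&\le(A+1)\Delta_u+A\,\tau(F(u,\cdot),Q_u)+A|G_j|^2\log t_j.
\end{align*}
There are $|G|/(t_j|G_j|)$ such prefixes. Summing over them and dividing by $|G|$ gives
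$$S_j\le AS_{j-1}+(A+1)\eta_j+\frac{A\,2^{m-j}\log T}{T}\le AS_{j-1}+A^2\Big(\eta_j+\frac1{\sqrt T}\Big),$$
where we used $\log T\le2\sqrt T$. Therefore $S_m\le A^{m+1}\sum_{j}(\eta_j+1/\sqrt T)$. This is the required bound, because $\Lambda=mA^{m+1}$.
\end{proof}

\section{Learning $P$-free functions}\label{sec:learning}
We now prove Theorem~\ref{thm:main}. We may assume that $n\ge2$. We first build a tree that specifies the blocks used at each step of the recursion. Then we attach a hypothesis to each node, and bound the error and the complexity of the hypothesis at the root.

\begin{definition}[Shape]
A {\em shape} is a partition of $[n]$ into nonempty {\em pieces}, each marked {\em live} or {\em dead}.
\end{definition}

A dead piece is one on which the input has certainly been overwritten by a sample. The tree is built by Algorithm~\ref{alg:schedule}, started on the shape with the single live piece $[n]$. It depends only on $n$ and $m$.

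\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\DontPrintSemicolon
\Input{A shape $\mathcal S$.}
\Output{A rooted tree. Each node has a shape, and each internal node has $m$ disjoint blocks.}
\While{$\mathcal S$ has fewer than $m$ live pieces and some live piece has at least two elements}{
 split a largest live piece into two live pieces whose sizes differ by at most 1\;
}
create a node $v$ with shape $\mathcal S$\;
\uIf{$\mathcal S$ has $2m$ dead pieces}{
 group them into $m$ pairs, and let the block $I_j$ be the union of the $j$th pair ($v$ is a {\em merge node})\;
}
\uElseIf{$\mathcal S$ has $m$ live pieces}{
 let the blocks $I_1,\dots,I_m$ be the live pieces ($v$ is an {\em overwrite node})\;
}
\Else{\Return the leaf $v$\;}
\For{$j\in[m]$}{
 $\mathcal S_j\leftarrow$ the shape $\mathcal S$ with the pieces inside $I_j$ replaced by the single dead piece $I_j$\;
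 attach the root of \textsc{Schedule}$(\mathcal S_j)$ as the child $v_j$ of $v$\;
}
\Return the tree rooted at $v$\;
\caption{\textsc{Schedule}$(\mathcal S)$.\label{alg:schedule}}
\end{algorithm}

\begin{lemma}\label{lem:schedule}
Every node has at most $m$ live pieces and at most $2m$ dead pieces. At a leaf, all live pieces are singletons. The tree has depth at most $D=2m\lceil\log n\rceil$, and hence at most $(m+1)^D$ nodes.
\end{lemma}
\begin{proof}
The number of live pieces grows only in a split, by one, when it is below $m$. The number of dead pieces grows only on leaving an overwrite node, by one, when it is below $2m$. This proves the first statement. A leaf has fewer than $m$ live pieces, so the second statement follows from the condition of the while loop.

Fix a path from the root. Say that a piece has {\em order} $i$ if its size is in $(2^{i-1},2^i]$. When a piece of order $i$ is first split on the path, there are at most $m-1$ live pieces, all of order at most $i$. This split and all later ones create only pieces of order less than $i$. So there are at most $m-1$ splits of each order $i=1,\dots,\lceil\log n\rceil$.

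Leaving an overwrite node removes a live piece. Hence the path has at most $1+(m-1)\lceil\log n\rceil\le m\lceil\log n\rceil$ overwrite nodes. Leaving a merge node decreases the number of dead pieces by one, so the path has no more merge nodes than overwrite nodes.
\end{proof}

Set $T=\lceil8\Lambda^D/\eps\rceil^2$, and let $G=[t_1]\times\dots\times[t_m]$ be the grid of Lemma~\ref{lem:predict}. Since $\Lambda^D=n^{O(m^3)}$, we have $|G|\le T^{2^m}=(n/\eps)^{O(m^32^m)}$.

For every internal node $v$, independently, the learner draws a uniform point $a^v\in G$ and independent samples $y^{v,1},\dots,y^{v,t_1}$ from $\mu$. Let $I_1,\dots,I_m$ be the blocks of $v$. For $z\in\Sigma^n$ and $b\in G$, define $z_v[b]\in\Sigma^n$ as follows. On each block $I_j$ with $b_j\ne a^v_j$, it agrees with $y^{v,b_j}$. On all other coordinates, it agrees with $z$. In particular, $z_v[a^v]=z$.

\begin{definition}[Functions $h_v$]\label{def:hv}
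If $v$ is a leaf, then $h_v=f$. If $v$ is internal, then for all $z\in\Sigma^n$,
$$h_v(z)=\textsc{Predict}(a^v;g_1,\dots,g_m),\qquad\text{where }g_j(b)=h_{v_j}(z_v[b])\text{ for }b\in G.$$
Let $h$ be the function at the root.
\end{definition}

For the sake of the analysis, each $h_v$ is defined on all of $\Sigma^n$, in terms of all values of $f$. Lemma~\ref{lem:size} will show that $h$ depends on few of these values.

\begin{lemma}\label{lem:error}
If $f$ is $P$-free, then $\mathbb E[\dist_\mu(f,h)]\le\eps/4$.
\end{lemma}
\begin{proof}
Let $e(v)=\mathbb E[\dist_\mu(f,h_v)]$, which is $0$ at the leaves. Fix an internal node $v$ and draw $z\sim\mu$ independently of everything else. For $j\in[m]$ and $s\in[t_j]$, let $\xi_{j,s}$ be the restriction to $I_j$ of $z$ if $s=a^v_j$, and of $y^{v,s}$ otherwise. Let $\xi_0$ be the restriction of $z$ to the coordinates outside all blocks. Then
$$z_v[b]=(\xi_0,\xi_{1,b_1},\dots,\xi_{m,b_m})\qquad\text{for all }b\in G.$$

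Recall that $\mu$ is a product distribution. So, conditioned on any value of $a^v$, the strings $\xi_0$ and $\xi_{j,s}$ are mutually independent, and each is distributed according to the corresponding marginal of $\mu$. Hence the collection $\xi$ of these strings is independent of $a^v$. The pair $(\xi,a^v)$ is also independent of $h_{v_1},\dots,h_{v_m}$, which use only random choices made strictly below $v$.

Define $F(b)=f(z_v[b])$, and let $g_1,\dots,g_m$ be as in Definition~\ref{def:hv}. These arrays are determined by $\xi$ and $h_{v_1},\dots,h_{v_m}$. Conditioned on them, $a^v$ is therefore uniform in $G$. For every box $B$, the map $b\mapsto z_v[b]$ restricted to $B$ is a substitution. Since $f$ is $P$-free, $F|_B\ne P$. Thus Lemma~\ref{lem:predict} bounds the conditional probability that $h_v(z)$ differs from $F(a^v)=f(z)$.

For each fixed $b$, the point $z_v[b]$ has distribution $\mu$ and is independent of $h_{v_j}$. So $\mathbb E[\dist(g_j,F)]=e(v_j)$. Taking expectations, we obtain
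$$e(v)\le\Lambda\Big(\max_je(v_j)+\frac1{\sqrt T}\Big).$$
By induction on the height, the expected error at the root is at most
$(\Lambda+\dots+\Lambda^D)/\sqrt T\le2\Lambda^D/\sqrt T\le\eps/4$.
\end{proof}

\begin{lemma}\label{lem:size}
For every $f:\Sigma^n\to\zo$ and every outcome of the random choices, a circuit for $h$ can be constructed with nonadaptive queries to $f$ in time $(nq/\eps)^{O(m^42^m)}$.
\end{lemma}
\begin{proof}
Let $Y$ be the list of the samples drawn at all nodes. Its length is $N\le(m+1)^Dt_1=(n/\eps)^{O(m^32^m)}$. Fix an input $x$. Call $z$ a {\em hybrid for $v$} if on each dead piece of $v$ it agrees with some member of $Y$, and on each live piece of $v$ it agrees with $x$ or with some member of $Y$. By Lemma~\ref{lem:schedule}, each node has at most $(N+1)^{3m}$ hybrids.

We claim that the recursive evaluation of $h(x)$ calls $h_v$ only on hybrids for $v$. This holds at the root, where the argument is $x$ and all pieces are live. Suppose $z$ is a hybrid for an internal node $v$. By the first property in Lemma~\ref{lem:predict}, evaluating $h_v(z)$ calls $h_{v_j}$ only at points $z'=z_v[b]$ with $b_j\ne a^v_j$. On the new dead piece $I_j$, such a point agrees with $y^{v,b_j}\in Y$. Every block is a union of pieces of $v$. So every piece of $v$ outside $I_j$ lies either inside one block or outside all of them, and on this piece $z'$ agrees with $z$ or with a member of $Y$. Splitting live pieces preserves the required condition. Hence $z'$ is a hybrid for $v_j$, which proves the claim.

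At a leaf, at most $m$ coordinates are live. The learner queries $f$ on all strings that agree with some member of $Y$ on each dead piece and are arbitrary on the live coordinates. There are at most $(N+1)^{2m}q^m$ such strings per leaf. They do not depend on $x$, and they include all hybrids for that leaf for every $x$.

Given the answers, $h(x)$ can be computed without further queries by following Definition~\ref{def:hv} and storing each value $h_v(z)$ when it is first computed. This takes at most $(m+1)^D(N+1)^{3m}$ runs of \textsc{Predict}, each of time $\poly(|G|)$. The total time is $(nq/\eps)^{O(m^42^m)}$. Converting this program to a circuit, with the random choices and the answers hardwired, incurs only polynomial overhead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:error} and Markov's inequality, the circuit of Lemma~\ref{lem:size} has error at most $\eps/2$ with probability at least $1/2$. Repeat the construction independently $\lceil\log(2/\delta)\rceil$ times. With probability at least $1-\delta/2$, one of the circuits has error at most $\eps/2$.

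Query $f$ on $O(\eps^{-2}\log(1/\delta))$ fresh samples from $\mu$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the empirical error of every circuit is within $\eps/4$ of its true error. If both events occur, the circuit with the smallest empirical error has true error at most $\eps$. All queries are determined by the samples, so the learner is nonadaptive. The time bound follows from Lemma~\ref{lem:size}.
\end{proof}

\appendix
\section{Converting a learner into a tester}\label{app:testing}
The following proposition is a standard packing argument, included to keep the paper self-contained.

\begin{proposition}\label{prop:cover}
Let $\C$ be a nonempty class of functions $\Sigma^n\to R$ and let $\mu$ be a known distribution. Suppose $\C$ can be learned under $\mu$ to error $\eps/6$, with success probability at least $1/2$, using $L$ queries. Then $O((L\log|R|+1)/\eps^2)$ random labeled examples suffice for both tasks in Corollary~\ref{cor:testing}.
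\end{proposition}
\begin{proof}
Let $\mathcal N\subseteq\C$ be a maximal family with pairwise distances greater than $\eps/3$. Every member of $\C$ is within $\eps/3$ of some member of $\mathcal N$. By averaging, we can fix the learner's coins and unlabeled samples so that it succeeds on at least half of $\mathcal N$. It then has at most $|R|^L$ possible outputs, and no output is within $\eps/6$ of two members of $\mathcal N$. Hence $|\mathcal N|\le2|R|^L$.

By Hoeffding's inequality and a union bound, with probability at least $2/3$ the examples estimate $\dist_\mu(g,f)$ within $\eps/3$ for all $f\in\mathcal N$. Output the member $h$ of $\mathcal N$ with the smallest estimate, together with this estimate. With $\alpha=\dist_\mu(g,\C)$, the estimate lies in $[\alpha-\eps/3,\alpha+2\eps/3]$. So $\dist_\mu(g,h)\le\alpha+\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:testing}]
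A learner for a class also learns each subclass, so the first part follows from Proposition~\ref{prop:cover}. To test, estimate the distance within $\eps/3$ and accept if the estimate is below $\eps/2$. By Theorem~\ref{thm:dichotomy}, this covers every projection-closed class of Boolean functions except the class of all functions, for which the tester always accepts.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{claim}\label{clm:counting}
Let $S\subseteq\zo^n$, and consider all Boolean functions that vanish outside $S$. Suppose an algorithm outputs, for each of them and with probability at least $2/3$, a hypothesis that errs on at most $|S|/4$ points of $S$. Then it makes $\Omega(|S|)$ queries.
\end{claim}
\begin{proof}
Fix the randomness so that the algorithm succeeds on at least $\frac23\cdot2^{|S|}$ functions. With $L$ queries it has at most $2^L$ outputs. Each output is acceptable for at most $\sum_{i\le|S|/4}\binom{|S|}{i}\le2^{0.82|S|}$ functions. Hence $L\ge0.18|S|-1$.
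\end{proof}

\begin{proposition}\label{prop:lower}
Let $P:\zo^m\to\zo$ depend on all its variables, where $m\ge3$, and let $\gamma=\log(2m+2)/2^{m-1}$, so that $\gamma\le3/4$. For all sufficiently large $n$ and for $\delta=1/3$, the following hold.
\begin{enumerate}
\item There are at least $2^{2^{(1-\gamma)n}/4}$ $P$-free functions on $\zo^n$.
\item Under some distribution, learning them to error $1/4$ requires $\Omega(2^{(1-\gamma)n})$ queries.
\item For some $\eps=\Theta(2^{-\gamma n})$, learning them to error $\eps$ under the uniform distribution requires $\Omega((1/\eps)^{1/\gamma-1})$ queries.
\end{enumerate}
\end{proposition}
\begin{proof}
By complementing $P$ and all functions, we may assume that $|P^{-1}(1)|\ge2^{m-1}$. Form a random set $S\subseteq\zo^n$ by including each point independently with probability $p=2^{-\gamma n}/2$. There are $(2m+2)^n$ substitutions. The probability that some injective substitution maps all of $P^{-1}(1)$ into $S$ is at most
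$$(2m+2)^np^{2^{m-1}}=2^{-2^{m-1}}\le1/16.$$
By Chebyshev's inequality, $|S|\ge2^{(1-\gamma)n}/4$ with probability $1-o(1)$. Fix a set of at least this size that admits no such substitution, and discard points until $|S|=\lceil2^{(1-\gamma)n}/4\rceil$.

If $f\circ\beta=P$, then $\beta$ uses all $m$ variables, so it is injective. Hence every function that vanishes outside $S$ is $P$-free, which proves the first statement. The second follows from Claim~\ref{clm:counting} for the uniform distribution on $S$. For the third, take $\eps=|S|/2^{n+2}$. A hypothesis with error at most $\eps$ under the uniform distribution errs on at most $|S|/4$ points. So Claim~\ref{clm:counting} gives a lower bound of $\Omega(|S|)=\Omega((1/\eps)^{1/\gamma-1})$.
\end{proof}

In the third statement $n=O(\log(1/\eps))$ for fixed $m$. Therefore every upper bound of the form $O((n/\eps)^c)$ for learning $P$-free functions must have $c\ge2^{m-1}/\log(2m+2)-1$.

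\end{document}
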